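# A Short Proof of Consistency for Phylogenetic Tests with Conditional Rank Correlation

Claude

*Autonomous unpublished manuscript*

## Summary

Wang, Yuan, Cai and Li test conditional independence between a microbial composition and an outcome by summing or maximizing nearest neighbor rank correlations over a phylogenetic tree. Their main theorem gives signal strengths at which the two tests are consistent. This paper provides a short, elementary proof. Given the covariates, both the bias and the dependence between summands are controlled by one deterministic fact: nearest neighbor balls have bounded overlap. The argument also removes the logarithmic factor from the bias term and shows that one hypothesis is redundant on branching trees. One boundary case, concerning $\tau^*$ with ties, is obtained only at a weaker rate.

*Some key words*: Conditional Randomization Test, Nearest Neighbor, Phylogenetic Tree, Rank Correlation.

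## 1. Introduction

The association between a microbial community and its host may be nonlinear, confined to a few lineages, and confounded by covariates. Wang et al. (2024) address these features together. For each lineage, they compute a rank correlation among subjects with similar covariates. They then aggregate over lineages and calibrate by the conditional randomization test of Candès et al. (2018). The main guarantee for this procedure is their Theorem 3, which is the subject of this paper.

Related statistics have been analyzed by establishing a rate of convergence for the estimator. Theorem 4.1 of Azadkia & Chatterjee (2021) and Theorem 2 of Wang et al. (2024) are results of this kind, under similar smoothness and tail conditions. Consistency requires less. It is enough that the observed statistic exceed a single resampled copy with probability tending to one.

We make this comparison with three short lemmas, without U-statistic inequalities, Hoeffding decompositions, critical values or any result of Wang et al. (2024). The tools are classical. The overlap bound comes from the cone argument of Stone (1977); see Miller et al. (1997) for its form for balls. Related bounds on neighbor distances appear in Kohler et al. (2006) and Biau & Devroye (2015). The splitting of a sum into independent classes follows Janson (2004). Chaining (Dudley, 1967) is needed only for trees with non-branching nodes. As a complement, we treat the test without covariates by a sign-flipping device used by Kim et al. (2022).

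The only earlier proof we know of is in the supplement to Wang et al. (2024), which was not available to us. We therefore claim no novelty for individual steps. Their main text also does not define the tree quantities $D_T$ and $S_T$, so Section 3 gives the definitions used here.

## 2. Model and Test Statistics

### 2.1. *Model and Notation*

Let $T$ be a rooted tree with edge set $E$, and let $\tau(e)$ be the subtree below $e$. Two edges are called nested or disjoint according as their subtrees are. We observe $n$ independent copies $(U_i,Y_i,X_i)$ of $(U,Y,X)$, where $Y\in\mathbb R$, $X\in\mathbb R^d$ and $U=(U_e)_{e\in E}$. Here $U_e$ is the observed abundance in $\tau(e)$, written $\hat P_e$ by Wang et al. (2024). No model for the read counts is needed.

The tree and the distribution may change with $n$. The dimension $d$ and the constants $M,C_0,c_0,c_1,\alpha,\beta,\gamma$ below are fixed, and the number of neighbors $k$ is bounded. Constants denoted by $c,C$ or implicit in $\lesssim$ and $O(\cdot)$ depend only on these quantities. We write $a\gg b$ if $a/b\to\infty$. A subscript $X$ indicates conditioning on $X_1,\ldots,X_n$.

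### 2.2. *Rank Correlation*

Put
$$g(z_1,\ldots,z_5)=(\mathbf I_{z_1\le z_5}-\mathbf I_{z_2\le z_5})(\mathbf I_{z_3\le z_5}-\mathbf I_{z_4\le z_5}),$$
$$g_\tau(z_1,\ldots,z_4)=\mathbf I_{z_1,z_3<z_2,z_4}+\mathbf I_{z_2,z_4<z_1,z_3}-\mathbf I_{z_1,z_4<z_2,z_3}-\mathbf I_{z_2,z_3<z_1,z_4}.$$
Up to positive constants, the kernels of Hoeffding's $D$, Blum–Kiefer–Rosenblatt's $R$ and Bergsma–Dassios–Yanagimoto's $\tau^*$ are the symmetrizations of
$$g(u_1,\ldots,u_5)g(y_1,\ldots,y_5),\quad g(u_1,\ldots,u_5)g(y_1,\ldots,y_4,y_6),\quad g_\tau(u_1,\ldots,u_4)g_\tau(y_1,\ldots,y_4).$$
Definition 3 of Wang et al. (2024) also expresses $\tau^*$ as $12D+24R$. This identity can fail when there are ties (Drton et al., 2020; Bergsma & Dassios, 2026), so we treat $12D+24R$ as a fourth choice.

Let $h$ be any of the four kernels, and let $l\le6$ be its order. It has three properties.

* **(K1)** It depends only on the order patterns, including ties, of the $u$'s and of the $y$'s. In particular, it is bounded.
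* **(K2)** Its mean is zero for an independent sample from a product law.
* **(K3)** Its mean is nonnegative for an independent sample from any law.

Property (K2) holds because $g$ and $g_\tau$ are antisymmetric in their first two arguments. For $D$ and $R$, the mean given the fifth and sixth observations is a square, which proves (K3). For $\tau^*$, Theorem 1 of Bergsma & Dassios (2014) gives (K3) for discrete laws. Rounding down to multiples of $2^{-j}$ and letting $j\to\infty$ extends it to all laws by bounded convergence.

### 2.3. *Phylogenetic Conditional Independence Tests*

Let $N_i$ index the $k\ge l$ sample points nearest to $X_i$, including $i$ itself. Ties in distance are resolved in favor of smaller $|i-j|$. Any rule will do if the $X_i$ are distinct. Let $\xi_{i,e}$ be the U-statistic with kernel $h$ computed from $(U_{j,e},Y_j)$, $j\in N_i$. For weights $1/M\le w_e\le M$, define
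$$\hat\psi_e=\frac1n\sum_{i=1}^n\xi_{i,e},\qquad \Psi_1=\sum_{e\in E}w_e\hat\psi_e,\qquad \Psi_\infty=\max_{e\in E}\hat\psi_e .$$
Write $\psi_e(x)$ for the mean of $h$ under the law of $(U_e,Y)$ given $X=x$. The conditional rank correlation is $\psi_e=\mathbb E\psi_e(X)$.

For $b=1,\ldots,B$, redraw each $Y_i$ independently from the law of $Y$ given $X=X_i$, and recompute $\Psi\in\{\Psi_1,\Psi_\infty\}$ to obtain $\Psi^{(b)}$. The P-value is
$$\hat p=\frac{1+\sum_{b=1}^B\mathbf I_{\Psi^{(b)}\ge\Psi}}{1+B}.$$
Breaking ties at random can only decrease it. We call the test consistent if $\hat p\to0$ in probability, so that its power tends to one at every fixed level. A star marks a quantity computed from the first resample.

## 3. Power Analysis in the Presence of Covariates

Let $F_e(\cdot\mid x)$ be the conditional distribution function of $(U_e,Y)$. The tail and smoothness conditions of Wang et al. (2024), introduced in their Theorem 2, are
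$$\mathbb P(\|X\|\ge t)\le C_0e^{-c_1t},\qquad \|F_e(\cdot\mid x)-F_e(\cdot\mid x')\|_\infty\le C_0\{1+(\|x\|+\|x'\|)^\gamma\}\|x-x'\|^\beta, \tag{1}$$
where $\beta>0$ and $\gamma\ge0$. Their condition (9) states that, almost surely, for disjoint $e,e'$,
$$|\mathrm{Cov}_X(\xi_{i,e},\xi_{i,e'})|\le\Delta,\qquad |\mathrm{Cov}_X(\xi^*_{i,e},\xi^*_{i,e'})|\le\Delta. \tag{2}$$
Let $\lambda$ be a measure on $T$ with $\lambda_e=\lambda(\tau(e))>0$. Their condition (8), with exponent $\alpha>0$, implies that for $\tau(e)\subset\tau(e')$,
$$\mathrm{Var}_X(\xi^*_{i,e}-\xi^*_{i,e'})\le c_0\left(\frac{\lambda_{e'}-\lambda_e}{\lambda_{e'}}\right)^\alpha . \tag{3}$$

We take $D_T$ to be the depth of $T$. A chain is a set of pairwise nested edges. We take $S_T$ to be the least number of chains that partition $E$ so that $\lambda_e$ varies by a factor of at most two on each. As we recall it, this kind of decomposition is due to Wang et al. (2021). Since $S_T$ is a minimum, the theorem below also holds with the size of any other such partition. Replacing two by another constant greater than one changes $S_T$ by a bounded factor.

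Finally, put
$$V_T=D_T|E|+\Delta|E|^2,\qquad b_n=\begin{cases}n^{-\beta/d},&\beta<d,\\ n^{-1}(\log n)^{d+\gamma d/\beta},&\beta\ge d.\end{cases}$$

**Theorem 1.** *Assume* (1) *and let $B\to\infty$.*

(a) *Under* (2)*, the test $\Psi_1$ is consistent if*
$$\sum_{e\in E}w_e\psi_e\gg\sqrt{V_T/n}+|E|\,b_n .$$
*For $D$, $R$ and $12D+24R$, one may replace $b_n$ by $n^{-\beta/d}$ also when $\beta\ge d$.*

(b) *Under* (3) *and $\log^4|E|=o(n)$, the test $\Psi_\infty$ is consistent if*
$$\max_{e\in E}\psi_e\gg\sqrt{\log(2S_T)/n}+n^{-\beta/d}.$$

Theorem 3 of Wang et al. (2024) has the bias rate $n^{-\beta/d}\log^{\beta(d+2)}n$ in both parts. We write $\log(2S_T)$ for their $\log S_T$ only to allow $S_T=1$. Theorem 1 thus contains their result for $D$, for $R$ and for $\tau^*$ in the form $12D+24R$, for all $\beta$ and $\gamma$, and removes the logarithmic factor.

It also contains their result for the four-point form of $\tau^*$ with arbitrary ties, with one exception. For the weighted sum test with $\beta>d$, or with $\beta=d$ and $\gamma>d(d+1)$, our $b_n$ exceeds their rate, and we do not prove their rate there. Among Hölder exponents $\beta\le1$, this occurs only when $d=\beta=1$ and $\gamma>2$, and the loss is a power of $\log n$.

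Condition (3) is often unnecessary. Without it, the proof gives (b) with $|E|$ in place of $S_T$. If every internal node has at least two children, then $|E|$ is less than twice the number of leaves. A chain contains at most one leaf edge, so $|E|<2S_T$ and nothing is lost. Nothing is lost on any tree when $\beta/d\le3/8$, however $S_T$ is defined, because $\sqrt{\log(2|E|)/n}=o(n^{-3/8})$.

## 4. Power Analysis in the Absence of Covariates

This section is a complement and is not used for Theorem 1. Let $h$ be the kernel of $D$, $R$ or $\tau^*$. Now let $\hat\psi_e$ be the U-statistic of the whole sample, and resample by permuting the outcomes uniformly. Write $h_e$ for $h$ evaluated at $l$ independent copies of $(U_e,Y)$, $h_e^{(1)}$ for its mean given the first copy, and $\psi_e=\mathbb Eh_e$. For disjoint edges, consider the condition
$$\psi^\circ(U_e,U_{e'})\le\Delta,\qquad|\mathrm{Cov}(h_e,h_{e'})|\le\Delta,\qquad|\mathrm{Corr}(h^{(1)}_e,h^{(1)}_{e'})|\le\Delta. \tag{4}$$
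Here $\psi^\circ$ is the population $\tau^*$ for the test based on $\tau^*$, and the population $D$ otherwise.

**Proposition 1.** *Let $B\to\infty$, and suppose $\mathrm{Var}(h_e^{(1)})\le C_0\psi_e$ for all $e$. Then $\Psi_\infty$ is consistent if $\max_e\psi_e\gg\log(2|E|)/n$. Under* (4)*, $\Psi_1$ is consistent if $\sum_ew_e\psi_e\gg\sqrt{V_T}/n$.*

On branching trees these are the rates in Theorem 1 of Wang et al. (2024), obtained without their increment condition or any restriction on $|E|$. The proposition does not cover all of that theorem. It does not give $\log S_T$ on general trees, and for $R$ it imposes the first bound in (4) on $D$.

## Appendix A. Proof of Theorem 1

Since $\mathbb E\hat p\le(1+B)^{-1}+\mathbb P(\Psi^*\ge\Psi)$, it suffices to prove
$$\mathbb P(\Psi>\Psi^*)\to1. \tag{5}$$
Given the covariates, the triples $(U_j,Y_j,Y_j^*)$ are independent, and $Y_j^*$ is a copy of $Y_j$ independent of $(U_j,Y_j)$.

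### A.1. *Three Lemmas*

Put
$$\rho_i=\max_{j\in N_i}\|X_j-X_i\|,\qquad a_i=1+\|X_i\|,\qquad \varepsilon_i=\min(1,a_i^\gamma\rho_i^\beta).$$

**Lemma 1.** *Each $N_i$ meets $O(1)$ of the sets $N_j$, and $n^{-1}\sum_i\varepsilon_i=O_p(b_n)$. If $\beta\ge d$, then also $n^{-1}\sum_i\varepsilon_i^{d/\beta}=O_p(b_n)$.*

*Proof.* We first show that, for every $x\in\mathbb R^d$,
$$\#\{i:0<\|x-X_i\|\le\rho_i\}\lesssim1. \tag{6}$$
Cover $\mathbb R^d$ by $O(1)$ cones with apex $x$ and angular diameter less than $\pi/3$. Among the counted points in one cone, let $X_i$ be farthest from $x$. By the law of cosines, all of these points are at distance less than $\|x-X_i\|\le\rho_i$ from $X_i$. Hence there are fewer than $k$ of them, which proves (6).

Taking $x=X_j$ shows that $j$ belongs to $O(1)$ sets $N_i$ with $X_i\ne X_j$. By the tie rule, it belongs to at most $2k$ sets with $X_i=X_j$. This proves the first assertion.

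Let $r_i=\min(1,\rho_i)$, so that $\varepsilon_i\le a_i^\gamma r_i^\beta$. Integrating (6) against $(1+\|x\|)^{-d-1}dx$ gives $\sum_ir_i^da_i^{-d-1}\lesssim1$. If $\theta=\beta/d<1$, set $q=\{\gamma+\theta(d+1)\}/(1-\theta)$. Then
$$n^\theta\varepsilon_i\le(nr_i^da_i^{-d-1})^\theta(a_i^q)^{1-\theta}\le nr_i^da_i^{-d-1}+a_i^q .$$
Average over $i$ and use $\mathbb Ea_i^q\lesssim1$.

For $\beta\ge d$, note that $\max_ia_i\lesssim\log n$ with probability tending to one. On this event, integrating (6) over a ball of radius $C\log n$ gives $\sum_ir_i^d\lesssim\log^dn$. Now use $\varepsilon_i\le\varepsilon_i^{d/\beta}\le a_i^{\gamma d/\beta}r_i^d$. ∎

**Lemma 2.** $|\mathbb E_X\xi_{i,e}-\psi_e(X_i)|+|\mathbb E_X\xi^*_{i,e}|\lesssim\varepsilon_i$.

*Proof.* Fix all arguments of $h$ but one. By (K1), the resulting function is constant on each cell of a partition of the plane into at most $(2l-1)^2$ rectangles, possibly degenerate. If two distribution functions differ by at most $\varepsilon$, the masses they give to a rectangle differ by at most $4\varepsilon$. Exchanging one such law for the other in one argument therefore changes the mean of $h$ by $O(\varepsilon)$.

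For $j\in N_i$, we have $\|F_e(\cdot\mid X_j)-F_e(\cdot\mid X_i)\|_\infty\lesssim\varepsilon_i$. This follows from (1) if $\rho_i\le1$ and is trivial otherwise. The same bound then holds for the products of the marginals. Replace the laws of the $l$ arguments, one at a time, by the corresponding law at $X_i$. The final mean is $\psi_e(X_i)$ for the observed data and, by (K2), zero for the resampled data. ∎

Call $G=n^{-1}\sum_i(\eta_i-\mathbb E_X\eta_i)$ a *local average of scale $\sigma$* if each $\eta_i$ is a function of the triples indexed by $N_i$ and $\mathrm{Var}_X\eta_i\le\sigma^2$.

**Lemma 3.** *Such an average satisfies $\mathbb E_XG^2\lesssim\sigma^2/n$. If $G_1,\ldots,G_K$ are local averages of scale $\sigma$, all with $|\eta_i|\lesssim1$, then*
$$\mathbb E_X\max_s|G_s|\lesssim\sigma\sqrt{\log(2K)/n}+\log(2K)/n .$$

*Proof.* By Lemma 1, greedy coloring divides the indices into $O(1)$ classes, within each of which the $N_i$ are disjoint. By the triangle inequality we may restrict the sums to one class. The summands are then conditionally independent, and the first bound follows.

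For bounded summands, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E_Xe^{\pm tnG_s}\le e^{nt^2\sigma^2}$ for $0<t\le c$. By Jensen's inequality,
$$\mathbb E_X\max_s|G_s|\le\log(2K)/(nt)+t\sigma^2.$$
Take $t=\min\{c,\sigma^{-1}\sqrt{\log(2K)/n}\}$. ∎

### A.2. *The Weighted Sum Test*

Put
$$W_i=\sum_ew_e\xi_{i,e},\qquad \Gamma_i=\mathbb E_X(W_i-W_i^*),\qquad m(x)=\sum_ew_e\psi_e(x),\qquad\mu=\mathbb Em(X).$$
There are at most $2D_T|E|$ ordered pairs of nested edges, each with bounded covariance. Condition (2) handles all other pairs, so $\mathrm{Var}_XW_i+\mathrm{Var}_XW_i^*\lesssim V_T$. Lemma 3 gives
$$\Psi_1-\Psi_1^*=\frac1n\sum_i\Gamma_i+O_p\big(\sqrt{V_T/n}\big). \tag{7}$$
By Lemmas 1 and 2,
$$\frac1n\sum_i\Gamma_i=\frac1n\sum_im(X_i)+O_p(|E|b_n).$$
By (K3), $0\le m\lesssim|E|$. The average on the right therefore has mean $\mu$ and variance $O(|E|\mu/n)$. This variance is $o(\mu^2)$, because $\mu\gg|E|b_n\ge|E|/n$. Hence $\Psi_1-\Psi_1^*=\mu\{1+o_p(1)\}$, which proves (5) and the first assertion of (a).

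### A.3. *The Maximum Test*

Note that $b_n\lesssim n^{-1/2}+n^{-\beta/d}$ for every $\beta$. Put $G_e=\hat\psi_e^*-\mathbb E_X\hat\psi_e^*$, and let $e_0$ maximize $\psi_e$. The three lemmas, with Chebyshev's inequality for $n^{-1}\sum_i\psi_{e_0}(X_i)$, give
$$\Psi_\infty\ge\hat\psi_{e_0}=\psi_{e_0}+O_p(n^{-1/2}+b_n),\qquad\Psi_\infty^*\le\max_e|G_e|+O_p(b_n).$$
It remains to show that
$$\mathbb E_X\max_e|G_e|\lesssim\sqrt{\log(2S_T)/n}. \tag{8}$$
Lemma 3 gives this at once with $|E|$ in place of $S_T$, which finishes the proof for branching trees.

For a general tree, fix a partition into $S_T$ chains and set $J=\lceil\log_2(2|E|)\rceil$. For $0\le j<J$, bisect the range of $\lambda_e$ on each chain $j$ times, and choose one edge of the chain from each occupied interval. Let $\pi_j(e)$ be the edge chosen for $e$, and put $\pi_J(e)=e$. Then
$$G_e=G_{\pi_0(e)}+\sum_{j=1}^J\{G_{\pi_j(e)}-G_{\pi_{j-1}(e)}\}.$$
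As $e$ varies, the $j$th term ranges over at most $\min(2^jS_T,|E|)$ local averages. Their scale is $O(2^{-j\alpha/2})$ by (3), since $\pi_j(e)$ and $\pi_{j-1}(e)$ share an interval at level $j-1$. Lemma 3 yields
$$\mathbb E_X\max_e|G_e|\lesssim\sum_{j=0}^J\left\{2^{-j\alpha/2}\sqrt{\frac{j+\log(2S_T)}n}+\frac{\log(2|E|)}n\right\}\lesssim\sqrt{\frac{\log(2S_T)}n}+\frac{\log^2(2|E|)}n .$$
The last term is $o(n^{-1/2})$. This proves (8) and part (b).

### A.4. *The Weighted Sum Test When $\beta\ge d$*

The proof is now complete for $\beta<d$. Only the last sentence of (a) remains, and it follows from a better lower bound on $\Gamma_i$.

**Lemma 4.** *Assume* (1) *and* (2)*. For $D$, $R$ and $12D+24R$, almost surely,*
$$m(X_i)\lesssim\sqrt{V_T},\qquad\Gamma_i\ge c\,m(X_i)-C\min\big(\sqrt{V_T},\,|E|\varepsilon_i^2\big).$$

*Proof.* We first show that
$$\Gamma_i\ge c\,m(X_i)-C|E|\varepsilon_i^2. \tag{9}$$
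By linearity, it is enough to consider one edge and the kernels $D$ and $R$. Let $F=F_e(\cdot\mid X_i)$ have marginals $F_1,F_2$, and put $\delta=2(F-F_1F_2)$. Then $\psi_e(X_i)$ equals $\int\delta^2dF$ for $D$ and $\int\delta^2dF_1dF_2$ for $R$.

Take an ordered tuple of distinct indices in $N_i$. Condition on the thresholds $(u,y)$ supplied by its fifth and, for $R$, sixth observations. The unsymmetrized kernel is then a product of two independent factors of the form
$$(\mathbf I_{u_1\le u}-\mathbf I_{u_2\le u})(\mathbf I_{y_1\le y}-\mathbf I_{y_2\le y}).$$
Each factor has mean $\delta(u,y)+O(\varepsilon_i)$ for the observed data and $O(\varepsilon_i)$ for the resampled data. The difference of the kernel means is thus at least $\delta(u,y)^2/2-C\varepsilon_i^2$.

Retain the square only for tuples whose fifth index is $i$, which form a fraction $1/k$ of all tuples. For $D$, the mean of $\delta^2$ is then $\psi_e(X_i)$, and (9) follows. For $R$, it is $\int\delta^2dF_1dH$, where $H$ is the law of the sixth outcome and $\|H-F_2\|_\infty\lesssim\varepsilon_i$.

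To replace $H$ by $F_2$, fix $u$ and let $\phi=\delta(u,\cdot)$. This function is right-continuous, vanishes at $\pm\infty$, and satisfies $|d\phi|\le2\,dF_2$. Hence $d(\phi^2)\le2\phi\,d\phi\le4|\phi|\,dF_2$, including at jumps. The measure $d(\phi^2)$ has total mass zero, so its total variation is at most $8\int|\phi|\,dF_2$. Integration by parts gives
$$\int\phi^2\,d(F_2-H)\le C\varepsilon_i\int|\phi|\,dF_2\le\frac12\int\phi^2\,dF_2+C'\varepsilon_i^2 .$$
Integrating over $u$ gives $\int\delta^2dF_1dH\ge\psi_e(X_i)/2-C'\varepsilon_i^2$, which proves (9) for $R$.

Next we show that $|\Gamma_i|\lesssim\sqrt{V_T}$. Let $\omega$ and $\omega^*$ be the order patterns of the observed and resampled outcomes in $N_i$. By (K1), there are functions $Q_s$ of the abundances and covariates such that
$$W_i-\mathbb E_XW_i^*=Q_\omega,\qquad W_i^*-\mathbb E_XW_i^*=Q_{\omega^*}.$$
Given the covariates, $\omega^*$ has the law of $\omega$ and is independent of the $Q_s$. For each of the $O(1)$ patterns $s$, the Cauchy–Schwarz inequality gives
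$$\{\mathbb E_X(Q_s\mathbf I_{\omega=s})\}^2\le\mathbb E_X(Q_s^2)\,\mathbb P_X(\omega=s)=\mathbb E_X(Q_s^2\mathbf I_{\omega^*=s})\le\mathrm{Var}_XW_i^*\lesssim V_T .$$
Taking square roots and summing over $s$ proves the claim.

Together with (9), this shows that $m(X_i)\lesssim\sqrt{V_T}+|E|\varepsilon_i^2$ almost surely. Given $X_i=x$ in the support of $X$, all other covariates lie within any prescribed distance of $x$ with positive probability. Fubini's theorem therefore gives $m(X_i)\lesssim\sqrt{V_T}$ almost surely. It follows that $\Gamma_i\ge c\,m(X_i)-C\sqrt{V_T}$, which with (9) proves the lemma. ∎

Now let $\beta\ge d$ and $\mu\gg\sqrt{V_T/n}+|E|n^{-\beta/d}$. Put $t=d/(2\beta)\le1/2$. Then
$$\min\big(\sqrt{V_T},|E|\varepsilon_i^2\big)\le V_T^{(1-t)/2}|E|^t\varepsilon_i^{d/\beta}.$$
By Lemma 1, the average of the right side is $O_p$ of
$$V_T^{(1-t)/2}|E|^tb_n=\big(\sqrt{V_T/n}\big)^{1-t}\big(|E|n^{-\beta/d}\big)^t\,n^{1-t/2}b_n=o(\mu).$$
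Since $0\le m\lesssim\sqrt{V_T}$, we also have $n^{-1}\sum_im(X_i)=\mu+O_p(\sqrt{V_T/n})$. Lemma 4 and (7) give $\Psi_1-\Psi_1^*\ge c\mu-o_p(\mu)$. This proves (5) and completes the proof of Theorem 1. ∎

## Appendix B. Proof of Proposition 1

Again it suffices to prove (5). Write the unsymmetrized kernel as $f_1(u)f_2(y)$. For fixed coefficients $v_e$ and an ordered $l$-tuple $I$ of distinct indices, put $A_I=\sum_ev_ef_1(U_{I,e})$. We claim that, for $p\ge2$,
$$\Big\|\sum_ev_e\hat\psi_e^*\Big\|_p\lesssim\frac pn\,\|A_{(1,\ldots,l)}\|_p . \tag{10}$$

Let $\varphi$ be the random permutation and $q=\lfloor(n-2)/4\rfloor$. Select disjoint ordered pairs of indices $s_1,\ldots,s_q,t_1,\ldots,t_q$ and a tuple $r$ of $l-4$ further indices. The sum in (10) is the average, over all selections, of
$$q^{-2}\sum_{a,b}A_{(s_a,t_b,r)}\,f_2(Y_{\varphi(s_a,t_b,r)}),$$
so it is enough to bound one such expression.

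Compose $\varphi$ with independent random swaps within the $2q$ pairs. This preserves its law. Since $f_2$ is antisymmetric in each of its first two pairs of arguments, the $(a,b)$ term is multiplied by $\sigma_a\sigma_b'$, where the signs are independent and uniform. The inequalities of Khintchine and Minkowski give $\|\sum_a\sigma_aZ_a\|_p\le(p\sum_a\|Z_a\|_p^2)^{1/2}$ whenever the $Z_a$ are independent of the signs. Applying this twice proves (10).

For the observed statistics we use the variance formula of Hoeffding (1948). It implies that a U-statistic with symmetric kernel $H$ of order at most six has variance $O(\mathrm{Var}\,H^{(1)}/n+\mathrm{Var}\,H/n^2)$.

For the maximum, apply (10) to single edges with $p=2+\log|E|$. This gives $\|\Psi_\infty^*\|_p\lesssim|E|^{1/p}p/n\lesssim\log(2|E|)/n$. At an edge maximizing $\psi_e$, we have $\mathrm{Var}\,\hat\psi_e\lesssim\psi_e/n+n^{-2}=o(\psi_e^2)$. Thus (5) holds.

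For the sum, note that $\mathbb E\{f_1(U_{I,e})f_1(U_{I,e'})\}=\psi^\circ(U_e,U_{e'})$. Hence (4) and (10), with $p=2$ and $v_e=w_e$, give $\|\Psi_1^*\|_2\lesssim\sqrt{V_T}/n$. Put $H=\sum_ew_eh_e$ and $\mu=\mathbb EH$. By (4), $\mathrm{Var}\,H\lesssim V_T$, and the correlation matrix of the nonconstant $h_e^{(1)}$ has Frobenius norm $O(\sqrt{V_T})$. Therefore
$$\mathrm{Var}\,H^{(1)}\lesssim\sqrt{V_T}\sum_ew_e^2\,\mathrm{Var}\,h_e^{(1)}\lesssim\mu\sqrt{V_T}.$$
It follows that $\mathrm{Var}\,\Psi_1\lesssim\mu\sqrt{V_T}/n+V_T/n^2=o(\mu^2)$, and (5) holds. ∎
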